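# Tensor extended Kaczmarz methods for sparse inconsistent t-product systems: the cost of sharing horizontal slices

Claude

*Autonomous unpublished manuscript*

**Abstract**
A tensor Kaczmarz method under the t-product uses one horizontal slice for all $n$ Fourier modes at once. For dense tensors this can cost a factor of order $n$. We study the cost for sparse $m\times l\times n$ tensors. If every tube has a bounded number of nonzeros, a tensor randomized extended Kaczmarz method with suitable probabilities attains the rate guaranteed for the separate Fourier modes up to a factor $n^{o(1)}$. If every horizontal slice has a bounded number of nonzeros, $l(ln)^{o(1)}$ sampled slices give a constant-factor least squares solution. Both bounds carry an extra factor polylogarithmic in the condition number. The subpolynomial factor in the second bound cannot be made polylogarithmic, even with four nonzeros per slice. With polylogarithmically many nonzeros both bounds fail, and $n^{1-\eta}$ slices can be necessary for any fixed $\eta>0$.

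**Keywords** Tensor equations · T-product · Extended Kaczmarz method · Sparse tensor · Leverage score

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 65F50

## 1 Introduction

We consider the possibly inconsistent tensor system

$$\mathscr A*\mathscr X=\mathscr B,\tag{1}$$

where $*$ is the t-product [1], $0\ne\mathscr A\in\mathbb C^{m\times l\times n}$ and $\mathscr B\in\mathbb C^{m\times p\times n}$. The goal is the minimum norm least squares solution $\mathscr X_*=\mathscr A^\dagger*\mathscr B$. The t-product lets one treat (1) as $m$ equations in $l$ unknowns whose scalars are tubes of length $n$. One would like the number of equations that a solver must visit to be essentially independent of $n$.

For a matrix system, the randomized Kaczmarz method [2] and its extended version (REK) [3, 4] converge at a rate governed by $\|A\|_F^2/\sigma_{\min}^2(A)$. Ma and Molitor [5] introduced the tensor randomized Kaczmarz method. Huang and Zhong [6] proposed the extended method TREK and its block and greedy block variants TREBK and TREGBK, and tested them on dense and sparse tensors. All three start from $\mathscr X^0=0$, $\mathscr Z^0=\mathscr B$ and have the form

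$$\begin{aligned}\mathscr Z^k&=\mathscr Z^{k-1}-\mathscr A_{:J_k:}*\mathscr A_{:J_k:}^\dagger*\mathscr Z^{k-1},\\ \mathscr X^k&=\mathscr X^{k-1}-\mathscr A_{I_k::}^\dagger*(\mathscr A_{I_k::}*\mathscr X^{k-1}-\mathscr B_{I_k::}+\mathscr Z^k_{I_k::}),\end{aligned}\tag{2}$$

with nonempty index sets $I_k,J_k$. Related methods appear in [7, 8].

In the Fourier domain, (2) consists of $n$ matrix iterations that must share their index sets. The rates in [5, 6] involve expected projectors, which contain the cost of this sharing but do not reveal its size. The cost is at most a factor $n$, and it is of that order when each slice serves a single mode. Such slices are dense. Since a sparse tube has a widely spread Fourier transform, it is natural to ask whether sparsity removes the cost.

We show that bounded sparsity reduces it to a subpolynomial factor, times a power of the logarithm of the condition number (Theorems 1–3). Nothing is assumed about the positions of the nonzeros. We also show that polylogarithmic sparsity leaves almost the whole factor $n$ (Theorems 4 and 5).

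The closest earlier results come from other areas. For $l=1$ and tubes with two opposite entries, sampling slices is sparsification of a Cayley graph, where polylogarithmic bounds are known [9]. For tubes with $q$ nonzeros, an exact obstruction to sampling is a $q$-query locally decodable code of length $n$; see [12] for a related use of such codes. The classical bounds on their dimension have the form $n^{1-\Theta(1/q)}$ [10, 11]. A subpolynomial bound is known for matching vector families with bounded modulus [13], through the polynomial Freiman–Ruzsa theorem [14]. These results do not give a subpolynomial bound for tubes with arbitrary coefficients, whose transforms need only nearly vanish.

Our upper bound starts from the observation of Dvir, Saraf and Wigderson [15] that a short linear dependence contains a correlated pair. It also uses the random walk decomposition of Arora, Barak and Steurer [16] and the passage from local to global correlation in [17]. We apply these ideas to all subsets of the $q$ nonzero positions simultaneously. The lower bounds use Grolmusz's set systems [18, 19] and an iterated form of Behrend's sphere construction [20]. The iteration is needed because a single matching vector test cannot go much beyond $\sqrt n$ frequencies [21].

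Section 2 fixes notation. Section 3 presents the methods and theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary

Tubes are indexed by $\mathbb Z_n$. We write $e(x)=\exp(2\pi\mathrm ix)$ and $\hat f(\omega)=\sum_tf(t)e(-\omega t/n)$. Transforming all tubes of $\mathscr A$ gives its Fourier slices $\hat A_\omega\in\mathbb C^{m\times l}$. The t-product and the pseudoinverse act on each Fourier slice separately, and $\|\mathscr A\|_F^2=n^{-1}\sum_\omega\|\hat A_\omega\|_F^2$. Extrema over $\omega$ omit the modes with $\hat A_\omega=0$. Table 1 lists further symbols.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\mathscr A_{i::}$, $\mathscr A_{:j:}$ | horizontal and lateral slices |
| $\sigma_{\min}$, $\sigma_{\max}$ | smallest nonzero and largest singular value |
| $\kappa$ | $\max_\omega\Vert\hat A_\omega\Vert_F/\sigma_{\min}(\hat A_\omega)$ |
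| $\Gamma$ | $\max_\omega\sigma_{\max}(\hat A_\omega)/\min_\omega\sigma_{\min}(\hat A_\omega)$ |
| RSE | $\Vert\mathscr X^k-\mathscr X_*\Vert_F^2/\Vert\mathscr X_*\Vert_F^2$ |

Thus $\Gamma$ is the condition number of the block circulant matrix of $\mathscr A$. REK applied to each mode separately has the guaranteed contraction factor $1-\kappa^{-2}$.

**Definition 1** The *score* of the $i$th horizontal slice and the *total score* are

$$s_i=\max_\omega\ \max_{\hat A_\omega x\ne0}\frac{|\hat A_\omega(i,:)x|^2}{\|\hat A_\omega x\|^2},\qquad \Lambda(\mathscr A)=\sum_{i=1}^ms_i.$$

These are sensitivities in the sense of [22]. The inner maximum is the leverage score of row $i$ of $\hat A_\omega$. Leverage scores sum to the rank, so $\Lambda(\mathscr A)\le ln$.

**Definition 2** Tubes $f_1,\dots,f_m$ are *$(N,\beta)$-isolating* if $N\le m$, $2m\beta^2<1$, and there are frequencies $\omega_1,\dots,\omega_N$ with

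$$|\hat f_j(\omega_j)|\ge1,\qquad|\hat f_i(\omega_j)|\le\beta\qquad(j\in[N],\ i\in[m],\ i\ne j).$$

## 3 The tensor randomized extended Kaczmarz method for sparse tensors

The main result bounds the total score of a sparse tensor.

**Theorem 1** *For every integer $q\ge1$ and every $0<\eta<1$ there is $C=C(q,\eta)$ with the following property. If each horizontal slice of $\mathscr A$ has at most $q$ nonzero entries, then*

$$\Lambda(\mathscr A)\le C\,l\,(ln)^\eta\,(1+\log\Gamma)^C.$$

To use this in TREK we change the probabilities. Example 4.1 shows that those of [6], which are proportional to squared slice norms, can lose a factor of order $\Gamma^2$. Put

$$a_i=\max_\omega\frac{\|\hat A_\omega(i,:)\|^2}{\|\hat A_\omega\|_F^2},\qquad b_j=\max_\omega\frac{\|\hat A_\omega(:,j)\|^2}{\|\hat A_\omega\|_F^2},\qquad L=\max\Big\{\sum_ia_i,\sum_jb_j\Big\}.$$

**Algorithm 1** TREK with worst-mode probabilities

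1. Set $\mathscr X^0=0$ and $\mathscr Z^0=\mathscr B$, and compute all $a_i$ and $b_j$.
2. For $k=1,2,\dots$, draw $j$ with probability proportional to $b_j$ and, independently, $i$ with probability proportional to $a_i$. Apply (2) with $J_k=\{j\}$ and $I_k=\{i\}$.

The next theorem needs only sparse tubes. A slice may have any number of nonzero tubes.

**Theorem 2** *For every $\mathscr B$, the iterates of Algorithm 1 satisfy*

$$\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2\le(1+k\kappa^2)\Big(1-\frac1{L\kappa^2}\Big)^k\|\mathscr X_*\|_F^2.$$

*If each tube of $\mathscr A$ has at most $q$ nonzero entries, then for every $0<\eta<1$,*

$$L\le C\,n^\eta\,(1+\log(\kappa\Gamma))^C,\qquad C=C(q,\eta).$$

The first line of (2) reads all of $\mathscr B$. When whole slices are sparse, a few of them already determine a good solution.

**Algorithm 2** Least squares from sampled horizontal slices

1. Draw $T$ indices $i$ independently with probabilities $p_i=s_i/\Lambda(\mathscr A)$.
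2. Return a minimizer $\widetilde{\mathscr X}$ of the sum of $\|\mathscr A_{i::}*\mathscr X-\mathscr B_{i::}\|_F^2/p_i$ over the drawn indices.

**Theorem 3** *Let each horizontal slice of $\mathscr A$ have at most $q$ nonzero entries, and let $0<\eta<1$ and $0<\delta\le1$. There is $C=C(q,\eta)$ such that, whenever $T\ge C\delta^{-1}l(ln)^\eta(1+\log\Gamma)^C$, with probability at least $2/3$,*

$$\|\mathscr A*\widetilde{\mathscr X}-\mathscr B\|_F^2\le(1+\delta)\|\mathscr A*\mathscr X_*-\mathscr B\|_F^2.\tag{3}$$

Theorems 2 and 3 count iterations and sampled slices. They do not count the computation of the probabilities, which depends on $\mathscr A$ only.

We turn to lower bounds. In the next theorem the pseudoinverse of a horizontal block is taken with a relative tolerance $\tau\in[\exp(-\log^2n),1]$. That is, in each Fourier slice of the block, singular values below $\tau$ times the largest are treated as zero. For a single horizontal slice this is the exact pseudoinverse.

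**Theorem 4** *Let $0<\eta<1$ and let $n$ be sufficiently large. There is $\mathscr A\in\mathbb C^{m\times2\times n}$ with $m\le3n$, $\kappa^2\le5/2$, $\Gamma\le n$ and at most $(\log n)^{50/\eta}$ nonzeros per horizontal slice, and there is $\mathscr X_*\ne0$, with the following property. For every $\mathscr B$ with least squares solution $\mathscr X_*$ and every choice of index sets, iteration (2) with tolerance $\tau$ has $\mathrm{RSE}\ge1/2$ as long as*

$$|I_1|+\dots+|I_k|\le n^{1-\eta}.$$

This covers random, greedy and block selection. The last theorem applies to every algorithm.

**Theorem 5** *Consider randomized algorithms that know $\mathscr A\in\mathbb C^{m\times1\times n}$, read at most $T$ horizontal slices of $\mathscr B\in\mathbb C^{m\times1\times n}$ adaptively, and achieve (3) with $\delta=1$ and probability at least $2/3$ for every $\mathscr B$. For fixed $0<\eta<1$ and all sufficiently large $n$, there are tensors with $\Gamma\le n$ of each of the following kinds:*

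*(a) at most four nonzeros per horizontal slice, and necessarily $T\ge\exp\big(c(\log\log n)^2/\log\log\log n\big)$, where $c>0$ is absolute;*

*(b) at most $(\log n)^{45/\eta}$ nonzeros per horizontal slice, and necessarily $T\ge n^{1-\eta}$.*

The bound in (a) exceeds every power of $\log n$. Hence $(ln)^\eta$ cannot be replaced by a polylogarithm in Theorems 1 and 3.

## 4 Examples

The examples are verified analytically.

**Example 4.1 (norm probabilities)** Let $d=(1,-1,0,\dots,0)$ and $u=(1,0,\dots,0)$, and let the horizontal slices be $(Kd,0)$, $(0,Kd)$, $(u,0)$ and $(0,u)$. Then $\kappa^2=2$ and $\Gamma^2\le1+4K^2$. Take $\mathscr X_*$ constant along tubes and $\mathscr B=\mathscr A*\mathscr X_*$. The iterate stays zero until one of the last two slices is drawn. Under the rule of [6] this has probability $1/(2K^2+1)$ per step, so the expected RSE is at least $1/2$ for $k\le K^2$. Algorithm 1 has $L\le2$ and expected RSE at most $(1+2k)(3/4)^k$ for every $K$.

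The remaining examples use a common device. Let $Q,D$ be positive integers with $Q^D\le n$, and put

$$y(\omega)=(Q^{t-1}\omega/n\bmod1)_{t\in[D]}.$$

A trigonometric polynomial in $y(\omega)$ with $q$ terms is the transform of a tube with at most $q$ nonzeros. Moreover,

$$\text{for each }z\in[0,1)^D\text{ there is }\omega\text{ with }\|y(\omega)-z\|_\infty<1/Q.\tag{4}$$

Indeed, for $\omega=\lceil n\sum_t\lfloor Qz_t\rfloor Q^{-t}\rceil$, the first $D$ base-$Q$ digits of $\omega/n$ are the numbers $\lfloor Qz_t\rfloor$.

**Example 4.2 (four nonzeros)** Grolmusz's theorem [18], in the form used in [19], gives an absolute $c_0>0$ such that for large $D$ there are $N=\lceil\exp(c_0\log^2D/\log\log D)\rceil$ vectors $u_i\in\{0,1\}^D$ with

$$\langle u_i,u_i\rangle\equiv0\pmod6,\qquad\langle u_i,u_j\rangle\equiv1,3\text{ or }4\pmod6\quad(i\ne j).$$

Take $D=\lfloor\sqrt{\log n}\rfloor$ and $Q=\lfloor\exp D\rfloor$, and choose $\omega_j$ by (4) for $z=u_j/6$. Define

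$$\hat f_i(\omega)=\prod_{s\in\{1,3,4\}}\big(e(\langle u_i,y(\omega)\rangle)-e(s/6)\big).$$

The cubic used here has modulus $2\sqrt3$ at $1$, and its derivative is bounded by $12$ on the unit circle. So the inequalities of Definition 2 hold with $\beta=24\pi D/Q$. Append the tube $(\beta,0,\dots,0)$. Since $N=Q^{o(1)}$, for large $n$ the family is $(N,\beta)$-isolating, and the tensor with these slices has $\Gamma\le8\sqrt{N+1}/\beta\le n$.

**Example 4.3 (polylogarithmically many nonzeros)** Let $0<\eta<1$ and let $n$ be large. There is an $(N,\beta)$-isolating family of at most $n$ tubes, each with at most $(\log n)^{45/\eta}$ nonzeros, such that

$$N\ge4n^{1-\eta},\qquad\beta=\exp(-\tfrac12\log^3n),\qquad1\le\sum_i|\hat f_i(\omega)|^2\le n\quad\text{for all }\omega.\tag{5}$$

The construction is in the appendix.

## 5 Conclusion

For tensors of bounded sparsity and polynomially bounded condition numbers, sharing slices among Fourier modes costs only a subpolynomial factor. With polylogarithmic sparsity it can cost $n^{1-\eta}$. The results are asymptotic, and the constants in our upper bounds grow very quickly with $q$ and $1/\eta$. We do not determine the exact subpolynomial order, or whether the dependence on $\log\Gamma$ is necessary.

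## Appendix

### The Proof of Theorem 1

The difficulty is that a combination of $q$ vectors can be far shorter than its terms. The following lemma removes this cancellation, at the price of enlarging each vector to a subspace of small dimension.

**Lemma 1** *For $q\ge1$ and $0<\zeta<1$ there are $c>0$ and $M_0$ such that the following holds for $M\ge M_0$. Let $X_1,\dots,X_q$ be random variables on a finite probability space, each with at most $M$ values. Let $\phi_a(x)\in\mathbb C^m$ be fixed vectors and $\alpha_a$ arbitrary random scalars. Put $y=\sum_a\alpha_a\phi_a(X_a)$, and suppose that always*

$$\|y\|\le1,\qquad\|\alpha_a\phi_a(X_a)\|\le\exp(M^c).$$

*Then there are subspaces $E_a(x)$ of dimension at most $M^\zeta$ such that, with probability at least $M^{-\zeta}$,*

$$y=v_1+\dots+v_q\quad\text{for some }v_a\in E_a(X_a)\text{ with }\|v_a\|\le4^q.$$

*Proof* Let $\epsilon_q\le2^{-q-3}\zeta$ be the reciprocal of an integer. Put $\epsilon_{j-1}=\epsilon_j^4/20$ and $c=\epsilon_1$. Throughout, $M$ is large in terms of $q$ and $\zeta$. Call the probability space $(\mathcal T,\pi)$, with all points of positive mass.

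*Step 1: a regular event.* Let $\mathcal T'\subseteq\mathcal T$ and $S\subseteq[q]$ be nonempty. Join two points of $\mathcal T'$ when they have the same value of $X_a$ for some $a\in S$. Call the connected components *$S$-components*. There are at most $M$ of them. Let $b_S(\mathcal T')$ be the largest $\pi$-mass of an $S$-component. Fix $\mathcal T'$ maximizing

$$\pi(\mathcal T')\prod_{|U|\ge2}b_U(\mathcal T')^{-\epsilon_{|U|}}.$$

Put $\lambda=\sum_{|U|\ge2}\epsilon_{|U|}\le\zeta/8$. The maximum is at least $1$, by comparison with $\mathcal T$. It is at most $\pi(\mathcal T')^{1-\lambda}M^\lambda$, because $b_U(\mathcal T')\ge\pi(\mathcal T')/M$. Hence

$$\pi(\mathcal T')\ge M^{-\zeta/4}.\tag{6}$$

From now on we use the conditional measure $\nu=\pi(\cdot\mid\mathcal T')$. Passing to a subset cannot increase any $b_U$. So maximality gives, for $\mathcal T''\subseteq\mathcal T'$, $|U|\ge2$ and $R\ge1$,

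$$b_U(\mathcal T'')\le b_U(\mathcal T')/R\quad\Longrightarrow\quad\nu(\mathcal T'')\le R^{-\epsilon_{|U|}}.\tag{7}$$

Let $Z_S$ be the $S$-component of a random point of $\mathcal T'$. Then $Z_{\{a\}}$ is equivalent to $X_a$, and $Z_U$ is a function of $Z_S$ whenever $S\subseteq U$.

*Step 2: short walks spread out.* Let $S,S'$ be incomparable under inclusion, and let $U=S\cup S'$. Write

$$\epsilon=\epsilon_{|U|},\qquad r=\epsilon^{-2},\qquad\theta=M^{1/r},\qquad R=M^{2\epsilon},$$

and let $b$ be the largest $\nu$-mass of a $U$-component.

Let $Y_0,\dots,Y_{2r}$ be the Markov chain that alternates between $S$-components and $S'$-components, starting on the $S$ side, in which consecutive states have the joint law of $Z_S$ and $Z_{S'}$. The chain stays in one $U$-component. Put

$$k_j(o,z)=\frac{\Pr(Y_0=o,\,Y_j=z)}{\nu(o)\nu(z)},\qquad\xi_j=k_j(Y_0,Y_j).$$

The function $k_j$ has $\nu$-mean $1$ in each argument. We claim that for $h\ge R/b$,

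$$\Pr(h\le\xi_j<\theta h,\ \xi_{j+1}\ge h)\le2/\theta.\tag{8}$$

To prove this we cluster around random centres, as in [23]. Say that $o$ covers a state $z$ at time $j$ if $k_j(o,z)\ge h$, and covers a state $z'$ at time $j+1$ if $k_{j+1}(o,z')\ge h$. By Markov's inequality, a centre covers mass at most $1/h$ on each side, and a state is covered by centres of mass at most $1/h$.

Draw independent centres $o_1,o_2,\dots$ with the law of $Y_0$. Label each state by the index of the first centre covering it, if there is one. Let $\mathcal T''$ consist of the points whose $S$-component and $S'$-component receive the same label. The label is constant on each $U$-component of $\mathcal T''$. These components therefore have $\nu$-mass at most $1/h\le b/R$, and (7) gives $\nu(\mathcal T'')\le\theta^{-2}$.

A pair $(z,z')$ gets a common label if the first centre covering either state covers both. The probability of this is at least

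$$\frac h2\,\nu\{o:o\text{ covers both}\}\ \ge\ \frac1{2\theta}\sum_o\nu(o)k_j(o,z)\,\mathbf 1\big[h\le k_j(o,z)<\theta h,\ k_{j+1}(o,z')\ge h\big].$$

By the Markov property, $\nu(o)k_j(o,z)$ is the law of $Y_0$ given $(Y_j,Y_{j+1})=(z,z')$. Averaging over the pair shows that $\mathbb E\,\nu(\mathcal T'')$ is at least $1/(2\theta)$ times the probability in (8). This proves (8).

Direct summation gives $\mathbb E(\xi_{j+1}/\xi_j)\le1$, so $\Pr(\xi_{j+1}>\theta\xi_j)\le1/\theta$. Also $\xi_0=1/\nu(Y_0)$ exceeds $M^2$ with probability at most $1/M$. Exclude these events, and exclude the events in (8) for $0\le j<2r$ and $h=h_s:=\theta^sR/b$, $0\le s<2r$.

On the remaining event $\xi_0<h_{2r}$. If $\xi_j\in[h_s,h_{s+1})$, then $\xi_{j+1}<h_s$. If $\xi_j<h_0$, then $\xi_{j+1}<h_1$. By induction $\xi_j<h_{\max(2r-j,1)}$. Therefore

$$\Pr(\xi_{2r}\ge\theta R/b)\le11r^2/\theta.\tag{9}$$

*Step 3: correlation gives a common direction.* Keep this notation. Put $d=M^{\epsilon^4/4}$, and let $\gamma>0$ depend only on $q$. Suppose that $\Pi(Z_S)$ and $\Pi'(Z_{S'})$ are orthogonal projectors of rank at most $d$ with $\mathbb E\operatorname{tr}(\Pi\Pi')\ge\gamma$. We claim that there is a unit vector $g$, depending only on $Z_U$, with

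$$\mathbb E\,g^*\Pi g\ge M^{-3\epsilon}.\tag{10}$$

Let $K$ be the two-step transition operator of the chain, acting on matrix functions of $Z_S$ with the expected Frobenius inner product. It is positive semidefinite. Cauchy–Schwarz gives

$$\langle\Pi,K\Pi\rangle=\mathbb E\|\mathbb E(\Pi\mid Z_{S'})\|_F^2\ge\gamma^2/d.$$

Since $\langle\Pi,\Pi\rangle\le d$, Jensen's inequality for the spectral measure gives

$$\mathbb E\operatorname{tr}\big(\Pi(Y_0)\Pi(Y_{2r})\big)=\langle\Pi,K^r\Pi\rangle\ge(\gamma/d)^{2r}=\gamma^{2r}\theta^{-1/2}.$$

The trace lies in $[0,d]$ and $d\le\theta^{1/4}$. So the event in (9) contributes at most $11r^2\theta^{-3/4}$, and its complement contributes at least $\theta^{-3/4}$.

Put $\bar\Pi=\mathbb E(\Pi\mid Z_U)$. Summing over the $U$-components $G$, and using $\nu(G)\le b$, we obtain

$$\theta^{-3/4}\le\frac{\theta R}b\sum_G\nu(G)^2\|\bar\Pi(G)\|_F^2\le\theta Rd\ \mathbb E\|\bar\Pi\|_2.$$

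Hence $\mathbb E\|\bar\Pi\|_2\ge\theta^{-2}R^{-1}\ge M^{-3\epsilon}$. A top eigenvector of $\bar\Pi$ satisfies (10).

*Step 4: moving common directions upward.* We run a process similar to matching pursuit [24]. For each nonempty $S\subseteq[q]$ we maintain a subspace $W_S$ depending only on $Z_S$ and a random vector $v_S\in W_S$, with $\sum_Sv_S=y$. Initially $W_{\{a\}}=\mathbb C\phi_a(X_a)$ and $v_{\{a\}}=\alpha_a\phi_a(X_a)$, and everything else is zero. Let $u_S=v_S/\|v_S\|$ if $\|v_S\|\ge1$, and $u_S=0$ otherwise.

A *move from $S$ into $U\supsetneq S$* first enlarges $W_U$ by at most one vector depending only on $Z_U$. With $P$ the orthogonal projector onto the enlarged $W_U$, it then replaces

$$v_U\leftarrow v_U+Pv_S,\qquad v_S\leftarrow(I-P)v_S,\qquad W_S\leftarrow(I-P)W_S.$$

Since $Z_S$ determines $Z_U$, the maintained properties are preserved. The move is *allowed* if, before it is made, $\mathbb E\|Pu_S\|^2\ge M^{-4\epsilon_{|U|}}$. It then decreases $\Psi_S=\mathbb E\log(1+\|v_S\|^2)$ by at least

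$$\mathbb E\frac{\|Pv_S\|^2}{1+\|v_S\|^2}\ge\tfrac12M^{-4\epsilon_{|U|}}.$$

Consider any finite sequence of allowed moves. Let $N_j$ count the moves into sets of size at most $j$. We show by induction on $j$ that

$$N_j\le M^{5\epsilon_j},\qquad\|v_S\|\le M^{j-1}\exp(M^c)\ \text{ at all times for }|S|\le j.$$

This is clear for $j=1$. Assume it for $j-1$, and let $|S|<j$. Then $0\le\Psi_S\le3M^c$ at all times, and $\Psi_S$ increases only at moves into $S$. Its total decrease is thus at most $3M^c(N_{j-1}+1)$. It follows that

$$N_j\le N_{j-1}+6\cdot2^qM^{c+4\epsilon_j}(N_{j-1}+1)\le M^{5\epsilon_j}.$$

For $|U|=j$, the norm of $v_U$ increases at most $M$ times, each time by at most $M^{j-2}\exp(M^c)$. This completes the induction.

We can therefore make allowed moves until none remains. At that point $\dim W_S\le M^{5\epsilon_{|S|}}$ for every $S$.

*Step 5: the long vectors are nearly orthogonal.* Put $\gamma=4^{-q}/32$. We claim that in the final state

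$$\mathbb E|\langle u_S,u_{S'}\rangle|^2\le4\gamma\qquad(S\ne S').\tag{11}$$

If $S\subsetneq S'$, this holds because $u_{S'}\in W_{S'}$ and the move from $S$ into $S'$ without enlargement is not allowed.

Let $S,S'$ be incomparable, with $U,\epsilon,d$ as in Steps 2 and 3. Both $W_S$ and $W_{S'}$ have dimension at most $M^{5\epsilon_{|U|-1}}=d$. Let $\Pi'$ project onto $W_{S'}$. Let $\Pi$ be the spectral projector of $\rho=\mathbb E(u_Su_S^*\mid Z_S)$ for the eigenvalues at least $\gamma/d$. Since $\rho$ has rank at most $d$, we have $\mathbb E\|(I-\Pi)u_S\|^2\le\gamma$. Also

$$|\langle u_S,u_{S'}\rangle|^2\le2\operatorname{tr}(\Pi\Pi')+2\|(I-\Pi)u_S\|^2.$$

If (11) fails, then $\mathbb E\operatorname{tr}(\Pi\Pi')\ge\gamma$, and the vector $g$ in (10) satisfies

$$\mathbb E|g^*u_S|^2=\mathbb E\,g^*\rho g\ge(\gamma/d)M^{-3\epsilon}\ge M^{-4\epsilon}.$$

Adding $g$ to $W_U$ would give an allowed move. This proves (11).

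By (11) and Markov's inequality, $\sum_{S\ne S'}|\langle u_S,u_{S'}\rangle|^2\le1/4$ with $\nu$-probability at least $1/2$. On this event the Gram matrix of the nonzero $u_S$ is at least $I/2$. The sum of the vectors $v_S$ with $\|v_S\|\ge1$ has norm at most $2^q$, since it equals $y$ minus the other vectors. Hence $\|v_S\|\le2^{q+1}$ for every $S$.

Finally, put $v_a=\sum_{\min S=a}v_S$ and $E_a=\sum_{\min S=a}W_S$. The space $E_a$ depends only on $X_a$; set it to zero for values not taken on $\mathcal T'$. Then $\|v_a\|\le4^q$ and $\dim E_a\le2^qM^{5\epsilon_q}\le M^\zeta$. By (6), the event has $\pi$-probability at least $\frac12M^{-\zeta/4}\ge M^{-\zeta}$. ∎

*Proof of Theorem 1* Put $M=ln$, $\zeta=\eta/3$ and $\Lambda=\Lambda(\mathscr A)$. If $M<M_0$ or $\sqrt M\,\Gamma>\exp(M^c)$, the claim follows from $\Lambda\le M$ with a suitable $C$. Assume otherwise, and delete zero slices so that all $s_i>0$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest nonzero singular values over all Fourier slices.

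For each $h\in[m]$ choose $\omega_h$ and $x_h\in\operatorname{range}(\hat A_{\omega_h}^*)$ attaining $s_h$, with $\|\hat A_{\omega_h}x_h\|=1$. For $(j,t)\in[l]\times\mathbb Z_n$ define

$$\phi(j,t)=\big(\sqrt{s_h}\,x_h(j)\,e(-\omega_ht/n)\big)_{h\in[m]}.$$

Then $\|\phi(j,t)\|^2\le M/\sigma_-^2$.

Let slice $i$ have entries $c_{ia}$ at positions $(j_{ia},t_{ia})$, $a\in[q]$, padding with zero entries if necessary. Definition 1 gives $\|\hat A_\omega(i,:)\|^2\le s_i\sigma_+^2$ for all $\omega$. By Parseval's identity, $|c_{ia}|^2\le s_i\sigma_+^2$.

Draw $i$ with probability $s_i/\Lambda$ and, independently, a uniform $t\in\mathbb Z_n$. Set $X_a=(j_{ia},t+t_{ia})$ and

$$F=\sum_ac_{ia}\phi(X_a)=\big(\sqrt{s_h}\,e(-\omega_ht/n)\,\hat A_{\omega_h}(i,:)x_h\big)_{h\in[m]}.$$

The $i$th coordinate of $F$ has modulus $s_i$. The number $w_i=\|F\|^2$ does not depend on $t$, and $\sum_iw_i=\Lambda$.

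The vector $y=F/\sqrt{s_i+w_i}$ has norm at most $1$, and each of its $q$ terms has norm at most $\sqrt M\,\Gamma$. So Lemma 1 applies. Let $P_a(x)$ project onto $E_a(x)$. On the event given by the lemma, taking the $i$th coordinate of $y$ yields

$$1\le4^q\sum_a\sqrt{\frac{s_i+w_i}{s_i}}\cdot\frac{\|P_a(X_a)e_i\|}{\sqrt{s_i}}.$$

We have $\mathbb E[(s_i+w_i)/s_i]=2$. Since $t+t_{ia}$ is uniform for each $i$,

$$\mathbb E\frac{\|P_a(X_a)e_i\|^2}{s_i}\le\frac1{\Lambda n}\sum_{j,t}\sum_i\|P_a(j,t)e_i\|^2\le\frac{lM^\zeta}\Lambda.$$

Cauchy–Schwarz now gives $M^{-\zeta}\le q4^q(2lM^\zeta/\Lambda)^{1/2}$. Thus $\Lambda\le2q^216^q\,lM^\eta$. ∎

### The Proof of Theorem 2

List all tubes of $\mathscr A$ as the slices of an $ml\times1\times n$ tensor $\mathscr A'$. Its singular values are the numbers $\|\hat A_\omega\|_F$, so its condition number is at most $\kappa\Gamma$. Moreover,

$$L\le\sum_{i,j}\max_\omega\frac{|\hat A_\omega(i,j)|^2}{\|\hat A_\omega\|_F^2}=\Lambda(\mathscr A').$$

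Theorem 1 gives the bound on $L$.

For the rate we follow the matrix argument of [3, 4]. Fix a nonzero mode and write $A,B,X^k,Z^k,X_*$ for its Fourier slices. Put $\rho=1-1/(L\kappa^2)$. The projector $P$ onto the adjoint of the sampled row satisfies $\mathbb EP\succeq A^*A/(L\|A\|_F^2)$, and the corresponding inequality holds for columns.

Let $B_\perp=B-AX_*$. Since $Z^k-B_\perp$ stays in the range of $A$,

$$\mathbb E\|Z^k-B_\perp\|_F^2\le\rho^k\|AX_*\|_F^2.$$

Put $W^k=A^\dagger(B-Z^k)$. Then $AW^k=B-Z^k$ and $\mathbb E\|W^k-X_*\|_F^2\le\kappa^2\rho^k\|X_*\|_F^2$. The second line of (2) reads

$$X^k-X_*=(I-P)(X^{k-1}-X_*)+P(W^k-X_*).\tag{12}$$

The two terms are orthogonal, and $X^{k-1}-X_*$ lies in the range of $A^*$. Hence

$$\mathbb E\|X^k-X_*\|_F^2\le\rho\,\mathbb E\|X^{k-1}-X_*\|_F^2+\kappa^2\rho^k\|X_*\|_F^2.$$

Iterating and summing over the modes finishes the proof. ∎

### The Proof of Theorem 3

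This is the leverage sampling argument of [25], applied to all modes together. Fix a mode, let $U$ be an orthonormal basis of the range of $A=\hat A_\omega$, and let $\Theta$ have the sampled rows $e_i^T/\sqrt{Tp_i}$.

The matrix $H=U^*\Theta^*\Theta U$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm at most $\Lambda/T$. The matrix Chernoff inequality [26] gives $\Pr(\lambda_{\min}(H)<1/2)\le l\exp(-T/(8\Lambda))$. So if $T\ge8\Lambda\log(6ln)$, then $H\succeq I/2$ in all modes with probability at least $5/6$.

On this event the sampled normal equations give

$$\|A(\widetilde X-X_*)\|_F\le2\|U^*\Theta^*\Theta B_\perp\|_F.$$

Since $U^*B_\perp=0$, we have $\mathbb E\|U^*\Theta^*\Theta B_\perp\|_F^2\le(\Lambda/T)\|B_\perp\|_F^2$. Sum over the modes and apply Markov's inequality and Pythagoras' theorem. If also $T\ge24\Lambda/\delta$, then (3) holds with probability at least $2/3$. Theorem 1, with $\eta/2$ in place of $\eta$, completes the proof. ∎

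### The Construction of Example 4.3

Put $r=\lceil4/\eta\rceil$, $B=8D$ and $Q=48D^5B^{r-1}$, where $D$ is the largest integer with $Q^D\le n$. Then $\log n=(r+4+o(1))D\log D$, and in particular $D=o(\log n)$.

*The frequencies.* Consider tuples $x=(x_1,\dots,x_r)$ of vectors in $\{0,\dots,D-1\}^D$. They have at most $D^{3r^2}$ different Gram matrices. Let $V$ be a largest class with a common Gram matrix $(G_{ab})$. For large $n$,

$$N:=|V|\ge D^{rD-3r^2}\ge4n^{1-\eta}.$$

Put $z(x)=D^{-3}\sum_aB^{1-a}x_a$, and choose $\omega_x$ by (4) for $z=z(x)$.

Suppose that $x,x'\in V$ first differ at the index $a$, and put $\Delta=x_a-x_a'$. Equality of the Gram matrices gives

$$\langle x_a,x_a-x_a'\rangle=\tfrac12\|\Delta\|^2,\qquad\langle x_a,x_b-x_b'\rangle=-\langle\Delta,x_b'\rangle.$$

As $\Delta$ is an integer vector, $|\langle\Delta,x_b'\rangle|\le D\|\Delta\|^2$. Also $\sum_{b>a}B^{a-b}\le1/(4D)$ and $1\le\|\Delta\|^2\le D^3$. Therefore

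$$\frac1{4D^3}\le\langle B^{a-1}x_a,\ z(x)-z(x')\rangle\le\frac34.\tag{13}$$

*The main tubes.* Let $\varepsilon=\exp(-\log^3n)$. For $\varepsilon\le\alpha\le1/8$, let $\psi_\alpha$ be the convolution on $\mathbb R/\mathbb Z$ of the indicator of $[-2\alpha,2\alpha]$ with the normalized kernel $\cos^{2K}(\pi s)$, where $K=\lceil\alpha^{-2}\log^3n\rceil$. The kernel has mass at most $(2K+1)\exp(-\pi^2\alpha^2K)\le\varepsilon$ outside $[-\alpha,\alpha]$. Thus $\psi_\alpha$ has degree at most $K$ and values in $[0,1]$. It is at least $1-\varepsilon$ within distance $\alpha$ of $\mathbb Z$, and at most $\varepsilon$ at distance $3\alpha$ or more.

Take $\alpha=1/(16D^3)$ and define, for $x\in V$,

$$\hat f_x(\omega)=2\prod_{a=1}^r\psi_\alpha\big(\langle B^{a-1}x_a,\ y(\omega)-z(x)\rangle\big).$$

Changing every coordinate of $y(\omega)$ by at most $3/Q$ changes each argument by at most $\alpha$. Hence $\hat f_x(\omega)\ge1$ whenever $y(\omega)$ is coordinatewise within $3/Q$ of $z(x)$ modulo $1$. By (13), $\hat f_x(\omega_{x'})\le2\varepsilon$ for $x'\ne x$.

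*The auxiliary tubes.* These provide the lower bound on $\sum_i|\hat f_i|^2$ in (5). For $w\in\{0,\dots,D-1\}^r$, let $\varphi_w$ be the translate of $\psi_{1/Q}$ centred at $D^{-3}\sum_aB^{1-a}w_a$. The centres are more than $6/Q$ apart. For $t\in[D]$ and $a,b\in[r]$ put

$$g_t=1-\sum_w\varphi_w(y_t(\omega)),\qquad g_{ab}=\sum_t\sum_ww_aw_b\,\varphi_w(y_t(\omega))-G_{ab}.$$

Add the tubes with transforms $8D^3g_t$ and $8D^3g_{ab}$. At every $\omega_x$ they have modulus at most $8D^{r+6}\varepsilon\le\beta$.

Suppose all auxiliary transforms have modulus less than $1$ at some $\omega$. Then each $y_t(\omega)$ is within $3/Q$ of a unique centre, indexed by $w(t)$, and

$$\varphi_{w(t)}(y_t(\omega))\ge1-1/(8D^3)-D^r\varepsilon.$$

Define $x_a(t)=w(t)_a$. The integer $\langle x_a,x_b\rangle-G_{ab}$ is within $1/4$ of $g_{ab}$, so it is zero. Hence $x\in V$ and $\hat f_x(\omega)\ge1$.

This proves the lower bound in (5). The upper bound and the number of tubes follow from $N\le D^{rD}=o(n)$, since the auxiliary transforms are polylogarithmic in number and size. The main tubes have at most $(\log n)^{9r}$ nonzeros and the auxiliary tubes at most $(\log n)^{2r+12}$. As $5\le r\le5/\eta$, both are at most $(\log n)^{45/\eta}$. ∎

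### The Proof of Theorem 4

Let $f_1,\dots,f_{m'}$ be the tubes of Example 4.3. Put $\vartheta=(2m')^{-1/2}$ and $u=(1,0,\dots,0)$. For each $i$ take the three horizontal slices

$$(\vartheta u,\ f_i),\qquad(\vartheta u,\ -f_i),\qquad(\sqrt2f_i,\ 0).$$

With $w=\sum_i|\hat f_i(\omega)|^2\in[1,n]$, we have $\hat A_\omega^*\hat A_\omega=\operatorname{diag}(1+2w,\,2w)$. So $\kappa^2\le5/2$, $\Gamma\le n$, and each Fourier slice has condition number at most $\sqrt{3/2}$. Let $\mathscr X_*$ have Fourier slice $e_2$ at $\omega_1,\dots,\omega_N$ and zero elsewhere.

Suppose at most $n^{1-\eta}\le N/4$ slices have been used. For at least $3N/4$ indices $j\in[N]$, none of the three slices built from $f_j$ has been used. Fix such a $j$ and work in the mode $\omega_j$.

As in (12), $X^s=(I-P_s)X^{s-1}+P_sW^s$, where $P_s$ projects onto the retained right singular vectors of the block. The vector $Z^s-B_\perp$ arises from $Ae_2$ by orthogonal projections. Thus $\|AW^s\|\le2\|Ae_2\|$, so $\|W^s\|\le3$ and $\|X^s\|\le3s$.

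If the block contains only slices of the third kind, then $P_se_2=0$. Otherwise its retained singular values are at least $\tau\vartheta$, while its second column has norm at most $\sqrt{2m'}\beta$. In both cases $\|P_se_2\|\le2n\beta/\tau$. Since $k\le n$, for large $n$,

$$|e_2^*X^k|\le\sum_{s\le k}\|P_se_2\|\,\|W^s-X^{s-1}\|\le6n^3\beta/\tau\le1/10.$$

Therefore $\mathrm{RSE}\ge\frac34(\frac9{10})^2>\frac12$. ∎

### The Proof of Theorem 5

Let the slices of $\mathscr A$ be $(N,\beta)$-isolating. We show that $T>N/4$. Examples 4.2 and 4.3 then give (a) and (b).

Choose $j\in[N]$ and $\sigma\in\{\pm1\}$ uniformly. Let the transform of $\mathscr B$ have the single nonzero entry $\sigma\hat f_j(\omega_j)$, in slice $j$ and mode $\omega_j$. Take the tube whose transform is $\sigma$ at $\omega_j$ and zero elsewhere. Its squared residual in the Fourier domain is at most $m\beta^2$. So every successful output $\widetilde x$ satisfies

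$$|\hat{\widetilde x}(\omega_j)-\sigma|^2\le2m\beta^2<1.$$

For a given $j$, no output succeeds for both signs.

Fix the random choices of the algorithm, and let $I$ be the set of slices it reads on the zero tensor. If $j\notin I$, it returns the same output for both signs. If $T\le N/4$, its success probability is therefore at most $\frac14+\frac34\cdot\frac12<\frac23$. ∎

## References

1. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. **435**, 641–658 (2011)
2. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
3. Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. **34**, 773–793 (2013)
4. Du, K.: Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer. Linear Algebra Appl. **26**, e2233 (2019)
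5. Ma, A., Molitor, D.: Randomized Kaczmarz for tensor linear systems. BIT **62**, 171–194 (2022)
6. Huang, G.-X., Zhong, S.-Y.: Tensor randomized extended Kaczmarz methods for large inconsistent tensor linear equations with t-product. Numer. Algorithms **96**, 1755–1778 (2024)
7. Castillo, A., et al.: Randomized Kaczmarz methods for t-product tensor linear systems with factorized operators. arXiv:2412.10583
8. Tang, L., Yu, Y., Zhang, Y., Li, H.: Sketch-and-project methods for tensor linear systems. arXiv:2201.00667
9. Hsieh, J.-T., Lee, D.Z., Mohanty, S., Putterman, A., Zhang, R.Y.: Sparsifying Cayley graphs on every group. Preprint (2025)
10. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: Proc. STOC (2000)
11. Kerenidis, I., de Wolf, R.: Exponential lower bound for 2-query locally decodable codes via a quantum argument. J. Comput. Syst. Sci. **69**, 395–420 (2004)
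12. Brakensiek, J., et al.: Upper bounds for CSP non-redundancy via locally decodable codes. arXiv:2610.38664
13. Bhowmick, A., Dvir, Z., Lovett, S.: New bounds for matching vector families. SIAM J. Comput. **43**, 1654–1683 (2014)
14. Gowers, W.T., Green, B., Manners, F., Tao, T.: Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244
15. Dvir, Z., Saraf, S., Wigderson, A.: Breaking the quadratic barrier for 3-LCC's over the reals. arXiv:1311.5102
16. Arora, S., Barak, B., Steurer, D.: Subexponential algorithms for unique games and related problems. J. ACM **62**, 42 (2015)
17. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
18. Grolmusz, V.: Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. Combinatorica **20**, 71–86 (2000)
19. Efremenko, K.: 3-query locally decodable codes of subexponential length. SIAM J. Comput. **41**, 1694–1703 (2012)
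20. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
21. Dvir, Z., Hu, G.: Matching-vector families and LDCs over large modulo. arXiv:1304.4819
22. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: Proc. SODA (2010)
23. Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. **34**, 358–372 (2005)
24. Mallat, S.G., Zhang, Z.: Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process. **41**, 3397–3415 (1993)
25. Drineas, P., Mahoney, M.W., Muthukrishnan, S.: Sampling algorithms for ℓ₂ regression and applications. In: Proc. SODA (2006)
26. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
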